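# Simulate the Future: An Optimal Offline-to-Online Compiler for Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A protocol for evolving data is *online* if it answers in each of $d$ time periods before the next period's data arrive. Ohrimenko, Wirth and Wu made one locally private randomizer online by exploiting its symmetry. No method was known for arbitrary protocols.

We give such a method. For $\varepsilon\le1$, every offline non-interactive protocol with private coins and budget $\varepsilon/O(\log d)$ can be run online with budget $\varepsilon$, with the same users and the same accuracy in each period. The logarithmic factor is optimal, and it disappears for unbiased estimators. The compiler has two ingredients. Each user completes its stream with a least informative random future. A new online randomizer then produces reports with exactly prescribed marginals under pure privacy.

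We also determine the effect of interaction. At constant budget and failure probability, an offline protocol with $r$ rounds and $n$ i.i.d. users can be made online with $(n\log d)^{O(r)}$ users, and an exponent linear in $r$ is necessary.

**Keywords:** Local Differential Privacy, Continual Observation, Online Algorithms

## 1 Introduction

In local differential privacy (LDP), users randomize their data before sending it to an untrusted server. In telemetry the data keep changing, and one privacy budget must cover each user's whole history. This creates two difficulties. The server must answer $d$ questions, one per period. It must also answer each of them on time.

An *offline* protocol faces only the first difficulty, since users report once their streams are complete. An *online* protocol faces both, so a user must spend its budget without knowing what it will need to report later.

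Ohrimenko, Wirth and Wu [23] overcame the second difficulty for counting bits that change at most $k$ times. Their randomizer, FutureRand, samples its noise in advance. This works because the noise distribution is the same for all inputs. They observed that it is unclear how to treat a protocol such as that of Zhou et al. [25], whose report depends on the entire stream. We consider the general form of this question.

> **Research Question:** Can every offline LDP protocol be run online, and at what cost?

**Our Contributions.** We answer the question for arbitrary tasks, including search and learning tasks. We require only that correctness at time $t$ depend on the data up to time $t$.

- **A compiler (Theorem 4.1).** An offline non-interactive private-coin protocol with budget $\varepsilon/(20(1+\log d))$ becomes an online protocol with budget $\varepsilon\le1$. In each period, the server obtains an *exact* sample of the offline transcript for a random continuation of the data.
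- **No logarithmic loss for unbiased estimators (Theorem 5.2).** These can be made online at the same budget, with constant-factor larger noise.
- **Public coins and equal budgets (Theorems 6.1 and 6.2).** The compiler extends to public coins. For i.i.d. data, we can also keep the budget unchanged and multiply the number of users by $\log^2d$, up to factors polylogarithmic in $n$, $\log d$ and the inverse failure probability.
- **Optimality (Theorem 7.1).** A non-interactive compiler must lose $\Omega(\log d)$ in the budget if it keeps the users, and $\Omega(\log^2d)$ in the users if it keeps the budget.
- **Interaction (Theorems 6.3 and 7.2).** The cost is polynomial for any fixed number $r$ of rounds, with exponent $\Theta(r)$. With $\log d$ rounds, some task needs $O(\log^2d)$ users offline but $\Omega(d\log d)$ online.

The compiler need not run in polynomial time. If one-way permutations exist, no compiler with polylogarithmic overhead preserves efficiency for all non-interactive protocols (Theorem 7.3).

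**Organization.** Sections 2 and 3 give the model and notation. Section 4 presents the compiler, and Section 5 constructs its randomizer. Section 6 treats public coins and interaction. Section 7 contains the lower bounds, and Section 8 discusses earlier work.

## 2 Problem Definition

Let $d\ge2$ be a power of two, and let $H\doteq1+\log_2d$. Fix a finite set $\mathcal X\subseteq\Sigma^d$ of admissible streams. Each user $u\in[n]$ holds a stream $x_u\in\mathcal X$. We write $x_{\le t}$ for the first $t$ symbols of $x$.

**Definition 2.1 (Task).** The input to a *worst-case task* is a tuple in $\mathcal X^n$. The input to a *statistical task* is a distribution $P$ on $\mathcal X$, from which the streams are drawn independently. For each $t\in[d]$, the task specifies a set of correct answers. This set depends only on the users' length-$t$ prefixes, or on the law of $x_{\le t}$ under $P$, respectively.

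A promise on the prefixes is expressed by accepting every answer when the promise fails.

**Definition 2.2 (Protocol).** The users and the server exchange a bounded number of messages over finite alphabets. They share a random seed $R$, which includes the server's coins. Users also have private coins. The protocol is *$\varepsilon$-LDP* if, for every seed, changing one user's whole stream changes the probability of each transcript by a factor of at most $e^\varepsilon$.

- In an *offline* protocol, users know their streams from the start, and the server outputs all $d$ answers at the end.
- In an *online* protocol, users know only their length-$t$ prefixes during period $t$, and the server answers at the end of that period. A period may contain several exchanges.
- A protocol is *non-interactive* if each user's messages do not depend on anyone else's. It is *private-coin* if users also ignore $R$.
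- An offline protocol has *$r$ rounds* if the users form $r$ fixed groups that speak in turn. Each user applies one $\varepsilon$-differentially private randomizer, determined by $R$ and the earlier groups' reports.

**Definition 2.3 (Accuracy).** A protocol is *$\beta$-accurate* if, for every input and every $t$, its $t$-th answer is correct with probability at least $1-\beta$.

A $(\beta/d)$-accurate protocol is correct in all periods simultaneously with probability at least $1-\beta$.

## 3 Preliminaries

For $h\in\{0,\dots,H-1\}$ and $j\in[d/2^h]$, let $I_{h,j}\doteq((j-1)2^h,\,j2^h]$ be the $j$-th dyadic interval of *order* $h$. The binary expansion of $t$ partitions $(0,t]$ into a family $\mathcal C(t)$ of dyadic intervals of distinct orders. Any interval $(s,t]$ can be partitioned into at most $2H$ dyadic intervals.

Fix a reference stream $x^0\in\mathcal X$. Let $Q$ be an $\varepsilon_0$-differentially private randomizer, and let $Q_x$ be its output law on $x$. Define

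$$
\nu\doteq Q_{x^0},\qquad f_x(y)\doteq\frac{Q_x(y)}{\nu(y)}-1,\qquad \rho\doteq e^{\varepsilon_0}-e^{-\varepsilon_0}. \tag{1}
$$

Thus $Q_x=(1+f_x)\nu$, $\mathbb E_\nu f_x=0$ and $f_{x^0}=0$. All values $f_x(y)$ lie in $[e^{-\varepsilon_0}-1,e^{\varepsilon_0}-1]$, an interval of length $\rho$ that contains $0$. Unmarked norms and inner products are those of $L_2(\nu)$.

**Definition 3.1 (Completion Rule).** A completion rule $\kappa$ assigns to each prefix of an admissible stream a distribution on the streams in $\mathcal X$ that extend it. The empty prefix is always completed to $x^0$.

**Observation 3.2.** Fix $t$, and replace each stream $x_u$ by an independent sample from $\kappa_u(x_{u,\le t})$. Suppose the rules $\kappa_u$ do not depend on the seed and, for a statistical task, are all equal. On the new streams, the $t$-th answer of a $\beta$-accurate offline protocol is correct for the *original* input with probability at least $1-\beta$.

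Indeed, the completed input is a legal input with the same correct answers at time $t$.

## 4 Framework

Our main result is the following.

**Theorem 4.1.** *Let $\varepsilon\le1$. Suppose that a worst-case task has a $\beta$-accurate offline private-coin protocol that is $\varepsilon/(20H)$-LDP. Then it has a $\beta$-accurate online private-coin protocol that is $\varepsilon$-LDP and has the same number of users. The same holds for a statistical task if all users of the offline protocol apply the same randomizer.*

### 4.1 Overview

We compile each user's randomizer $Q$ separately, with $\varepsilon_0=\varepsilon/(20H)$. By Observation 3.2, it suffices to give the server, at each time $t$, a sample of $Q$ applied to a random completion of $x_{\le t}$.

Independent samples would cost $d\varepsilon_0$ in privacy. However, we may choose the completions, and we may correlate the samples across time. We choose completions under which the output law moves little in total, and we report only its movements.

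### 4.2 Client Side

**Completion.** For a stream $x$, let $K_t$ be the convex hull of $\{f_{x'}:x'\in\mathcal X,\ x'_{\le t}=x_{\le t}\}$. Let $p_t$ be the point of $K_t$ of least norm.

Writing $p_t$ as a convex combination defines a distribution $\kappa(x_{\le t})$. Applying $Q$ to a sample from it gives the law $(1+p_t)\nu$. This is the completion whose output law is closest to $\nu$ in $\chi^2$-divergence. Note that $p_0=0$. For $I=(s,t]$, put $\Delta_I\doteq p_t-p_s$.

**Lemma 4.2.** *Each $\Delta_I$ has mean zero under $\nu$ and satisfies $\|\Delta_I\|_\infty\le\rho$. For every stream and every order $h$,*

$$
\sum_j\|\Delta_{I_{h,j}}\|^2\le\rho^2 .
$$

*Proof.* The first two claims follow from (1) by taking convex combinations. If $s<t$, then $p_t\in K_t\subseteq K_s$. Since $p_s$ minimizes the norm on the convex set $K_s$, we have $\langle p_s,p_t-p_s\rangle\ge0$. Hence

$$
\|p_t-p_s\|^2\le\|p_t\|^2-\|p_s\|^2 .
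$$

Over the intervals of order $h$, the right side telescopes to $\|p_d\|^2\le\rho^2$. ∎

This lemma takes the place of the sparsity assumption in [15, 23]. It holds however often the data change.

**Randomizer.** Let $\nu$ be a distribution on a finite set. Call a sequence of functions $g_1,\dots,g_L$ *$\varepsilon$-admissible* if

$$
\mathbb E_\nu g_j=0,\qquad \|g_j\|_\infty\le\varepsilon/9,\qquad \sum_j\|g_j\|^2\le(\varepsilon/9)^2 .
$$

We need a randomizer that outputs $Y_j$ on receiving $g_j$, before it sees $g_{j+1}$. On every admissible sequence it must have two properties.

> **Property I.** For all $y_1,\dots,y_L$,
> $$\Pr[Y_1=y_1,\dots,Y_L=y_L]\in\Big[1-\tfrac{4\varepsilon}9,\ 1+\tfrac{4\varepsilon}9\Big]\cdot\prod_j\nu(y_j).$$
>
> **Property II.** For every $j$, the law of $Y_j$ is exactly $(1+g_j)\nu$.

**Theorem 4.3 (StopRand).** *For every $\nu$ and $\varepsilon\le1$, there is an online randomizer, called StopRand, with Properties I and II.*

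We prove this in Section 5.

> **Algorithm 1: Client**
> 1. Draw $h$ uniformly from $\{0,\dots,H-1\}$ and report it.
> 2. At each time $t=j2^h$, pass $g_j=H\Delta_{I_{h,j}}$ to StopRand and report its output $Y_j$.

**Privacy Guarantee.**

**Lemma 4.4.** *Algorithm 1 is online and $\varepsilon$-differentially private.*

*Proof.* The function $g_j$ depends only on the prefix available at time $j2^h$. Since $\varepsilon_0\le1/40$, we have $H\rho\le2.2H\varepsilon_0\le\varepsilon/9$. So the inputs to StopRand are admissible by Lemma 4.2.

The law of $h$ does not depend on the stream. By Property I, the probabilities of a transcript under two streams therefore have ratio at most

$$
\frac{1+4\varepsilon/9}{1-4\varepsilon/9}\le e^\varepsilon. \tag{2}
$$

To verify (2), note that the logarithm of the left side is convex on $[0,1]$, vanishes at $0$, and equals $\ln(13/5)<1$ at $1$. ∎

### 4.3 Server Side

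> **Algorithm 2: Server, at time $t$**
> 1. For each user $u$, with reported order $h$: if $\mathcal C(t)$ contains an interval $I_{h,j}$, let $\tilde Y_u$ be that user's report $Y_j$. Otherwise draw $\tilde Y_u$ from that user's $\nu$.
> 2. Run the offline server on $\tilde Y_1,\dots,\tilde Y_n$ and output its $t$-th answer.

**Utility Guarantee.**

**Lemma 4.5.** *For fixed streams, the $\tilde Y_u$ are independent, and each has its user's law $(1+p_t)\nu$.*

*Proof.* Different users use independent coins. The intervals of $\mathcal C(t)$ have distinct orders, and each order is chosen with probability $1/H$. By Property II, the law of $\tilde Y_u$ is

$$
\Big(1+\frac1H\sum_{I\in\mathcal C(t)}H\Delta_I\Big)\nu=(1+p_t-p_0)\nu=(1+p_t)\nu.\qquad∎
$$

*Proof of Theorem 4.1.* Lemma 4.4 gives privacy. By Lemma 4.5, the offline server receives an exact sample of its transcript on independently completed streams. Observation 3.2 then gives accuracy. If the users share a randomizer, they use the same completion rule, as the statistical case requires. ∎

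## 5 Randomizer

### 5.1 Overview

Under the product measure $\nu^L$, the function $1+\sum_jg_j(y_j)$ has the marginals required by Property II. It can be far from $1$, or even negative. Stopping the sum when it becomes large gives Property I, but it weakens the later terms.

The event of having stopped before step $j$ is independent of $y_j$. Stopping therefore multiplies the $j$-th marginal term by a scalar. The user can compute this scalar from its past inputs and divide by it.

### 5.2 Construction

Let $a\doteq\varepsilon/9$ and $M_0\doteq0$. The algorithm maintains a *function* $M_j$ of $(y_1,\dots,y_j)$.

> **Algorithm 3: StopRand, on receiving $g_j$**
> 1. Let $A_j=\{(y_1,\dots,y_{j-1}):|M_{j-1}|\le2a\}$ and $\pi_j=\nu^{j-1}(A_j)$.
> 2. Define $M_j=M_{j-1}+\mathbf 1_{A_j}\cdot g_j(y_j)/\pi_j$.
> 3. Output $Y_j=y$ with probability
> $$\nu(y)\cdot\frac{1+M_j(Y_1,\dots,Y_{j-1},y)}{1+M_{j-1}(Y_1,\dots,Y_{j-1})}.$$

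*Proof of Theorem 4.3.* All expectations in this proof are under $\nu^L$. Under this measure $(M_j)$ is a martingale with mean zero.

We first show by induction that $\pi_j\ge1/2$. If this holds for all earlier indices, orthogonality of martingale differences gives

$$
\mathbb E M_{j-1}^2=\sum_{i<j}\frac{\|g_i\|^2}{\pi_i}\le2a^2 .
$$

Chebyshev's inequality then gives $1-\pi_j\le2a^2/(2a)^2=1/2$.

On $A_j$ we have $|M_j|\le2a+2a$, and outside $A_j$ we have $M_j=M_{j-1}$. Thus $|M_j|\le4a<1$ everywhere. The numbers in line 3 are therefore positive, and they sum to $1$ because $\mathbb E_\nu g_j=0$.

Multiplying these conditional probabilities shows that $(Y_1,\dots,Y_j)$ has law $(1+M_j)\nu^j$. Taking $j=L$ gives Property I.

Finally, $M_{j-1}$ and $A_j$ do not involve $y_j$. Hence

$$
\mathbb E[M_j\mid y_j]=\mathbb E M_{j-1}+\pi_j\cdot g_j(y_j)/\pi_j=g_j(y_j),
$$

which is Property II. ∎

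**Example 5.1.** Let $\nu$ be uniform on $\{-1,1\}$. For a $k$-sparse $v\in\{-1,0,1\}^L$, take $g_j(y)=\varepsilon v_jy/(9\sqrt k)$. Then $\mathbb EY_j=\varepsilon v_j/(9\sqrt k)$. This recovers the privacy and utility guarantees of FutureRand [23], and it works for any real $v$ with $\|v\|_2\le\sqrt k$.

### 5.3 Unbiased Protocols

For unbiased estimators, neither completions nor dyadic intervals are needed.

**Theorem 5.2.** *Let $Q$ be an offline $\varepsilon$-differentially private randomizer, with $\varepsilon\le1$. Let $\psi_1,\dots,\psi_m$ be real functions of its output, and let $t_1\le\dots\le t_m$. Suppose that $F_i(x)\doteq\mathbb E_{Q_x}\psi_i$ depends only on $x_{\le t_i}$, and that $\operatorname{Var}_{Q_x}\psi_i\le\sigma_i^2$ for all $x$.*

*Then there is an online $\varepsilon$-differentially private randomizer that yields, by time $t_i$, an unbiased estimate $\hat F_i$ of $F_i(x)$ with*

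$$
\Pr\big[|\hat F_i-F_i(x)|>(2+18z)\sigma_i\big]\le3e^{-z^2/2}\qquad\text{for all }z\ge0.
$$

*Proof.* Apply Gram–Schmidt in $L_2(\nu)$ to the functions $\bar\psi_i\doteq\psi_i-F_i(x^0)$ in order. This gives $e_1,\dots,e_m$, where we set $e_i=0$ if $\bar\psi_i$ lies in the span of its predecessors.

Put $c_i\doteq\langle f_x,e_i\rangle$. Since $\langle f_x,\bar\psi_j\rangle=F_j(x)-F_j(x^0)$, the user knows $c_i$ at time $t_i$. By Bessel's inequality, $\sum_ic_i^2\le\|f_x\|^2\le(2\varepsilon)^2$.

Run StopRand on uniform signs with $g_i(y)=c_iy/18$. This sequence is admissible, so (2) gives privacy. Define

$$
\hat F_i\doteq F_i(x^0)+18\sum_{j\le i}\langle\bar\psi_i,e_j\rangle Y_j .
$$

By Property II, its mean is $F_i(x^0)+\langle\bar\psi_i,f_x\rangle=F_i(x)$.

For independent uniform signs, Hoeffding's inequality bounds the probability of $|\hat F_i-F_i(x^0)|>18z\sigma_i$ by $2e^{-z^2/2}$. By Property I, the true probability is at most $13/9$ times larger. Finally, $|F_i(x)-F_i(x^0)|\le\sigma_i\|f_x\|\le2\sigma_i$. ∎

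## 6 Public Coins and Interaction

We extend the compiler in three ways.

**Theorem 6.1 (Public Coins).** *Let $\varepsilon\le1$ and $B=10\ln(2n/\beta)$. A $\beta$-accurate offline non-interactive protocol for a worst-case task, with $n$ users and budget $\varepsilon/(20H\sqrt B)$, yields a $2\beta$-accurate online non-interactive protocol with $n$ users and budget $\varepsilon$.*

**Theorem 6.2 (Equal Budgets).** *Let $\varepsilon\le1/4$. A $\beta$-accurate offline non-interactive $\varepsilon$-LDP protocol for a statistical task, with $n$ users, yields a $2\beta$-accurate online non-interactive $\varepsilon$-LDP protocol with $O(nH^2\ln^2(nH/\beta))$ users.*

**Theorem 6.3 (Rounds).** *Let $\varepsilon\le1/4$. A $\beta$-accurate offline $r$-round $\varepsilon$-LDP protocol for a statistical task, with $n$ users, yields a $2\beta$-accurate online interactive $\varepsilon$-LDP protocol with $(nH/\beta)^{O(r)}/\varepsilon^2$ users.*

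The randomizer now depends on the seed or on earlier reports. The completion must not, since it could then select a future on which that seed fails. We need one rule that works for almost all randomizers that may arise.

A *query* is a function $\phi:\mathcal X\to[-1,1]$ with $\phi(x^0)=0$. Given a rule $\kappa$, define

$$
\phi_t(x)\doteq\mathbb E_{x'\sim\kappa(x_{\le t})}\phi(x'),\qquad
\phi_{(s,t]}\doteq\phi_t-\phi_s,\qquad
S_h(\phi,x)\doteq\sum_j\phi_{I_{h,j}}(x)^2 .
$$

**Lemma 6.4.** *For every distribution over queries, there is a completion rule such that, for all $x\in\mathcal X$,*

$$
\frac1H\sum_h\mathbb E_\phi\exp\big(S_h(\phi,x)/10\big)\le2 .
$$

*Proof.* Completion rules form a finite product of simplices, and the left side is continuous and convex in the rule. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\mathcal X$, a rule that satisfies the bound on average over $x\sim\mu$.

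Complete each nonempty prefix by the conditional law of $\mu$. Prefixes of probability zero are completed arbitrarily. Fix $\phi$ and $h$, and let $\mathcal F_j$ be generated by $x_{\le j2^h}$. For $j\ge1$, the values $\phi_{j2^h}(x)$ form a martingale in $[-1,1]$. Writing $D_j=\phi_{I_{h,j}}(x)$, we get

$$
\mathbb E\Big[\sum_{i\ge j}D_i^2\ \Big|\ \mathcal F_j\Big]\le D_j^2+1\le5\qquad(j\ge1).
$$

Now $S_h^m\le m!\sum_{j_1\le\dots\le j_m}D_{j_1}^2\cdots D_{j_m}^2$. Sum over $j_m$ conditionally on $\mathcal F_{j_{m-1}}$, and repeat. This gives $\mathbb ES_h^m\le m!\,5^m$. Hence $\mathbb Ee^{S_h/10}\le\sum_{m\ge0}2^{-m}=2$. ∎

The exponential tail allows a union bound even over the exponentially many queries of an interactive protocol. Appendix A.1 derives the three theorems from this lemma.

## 7 Lower Bounds

### 7.1 The Logarithmic Factor

In the *voting task*, a stream $(s,b)$ contains a vote $b\in\{-1,1\}$ at time $s$ and is blank elsewhere. If $\Pr_P[s\le t]=1$, the server must estimate $\mathbb E_Pb$ within $\alpha$ at time $t$. Otherwise any answer is correct.

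**Theorem 7.1.** *Let $\varepsilon\le1$ and $\alpha\le1/2$. The voting task has a $\frac13$-accurate offline private-coin $\varepsilon$-LDP protocol with $O(1/(\varepsilon\alpha)^2)$ users. Every $\frac13$-accurate online non-interactive $\varepsilon$-LDP protocol needs $\Omega(\log^2d/(\varepsilon\alpha)^2)$ users.*

*Proof.* Offline, each user applies randomized response to $b$.

For the lower bound, fix a seed and a user. Let $Q_{s,b}$ be the law of all that user's reports, and define $\nu$ and $f_{s,b}$ by (1). Put $\psi_s\doteq f_{s,1}-f_{s,-1}$, so that $\|\psi_s\|\le3\varepsilon$.

Let $\Pi_t$ be conditional expectation under $\nu$ given the reports up to time $t$. If $s>t$, the streams $(s,1)$ and $(s,-1)$ agree up to time $t$. Hence $\Pi_t\psi_s=0$. Define

$$
\Psi_t\doteq\sum_{s=1}^d\frac{\psi_s}{t-s+1/2}.
$$

Applying Hilbert's inequality (Fact A.1) at each output gives $\sum_t\|\Psi_t\|^2\le9\pi^2d\varepsilon^2$.

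For $t>d/2$, let $W_t\doteq\sum_{s\le t}(t-s+1/2)^{-1}\ge\ln d$. Define $P_{t,\pm}$ by drawing $s\le t$ with probability $1/(W_t(t-s+1/2))$, and independently drawing $b$ with mean $\pm2\alpha$. These two inputs have disjoint sets of correct answers at time $t$.

Consider the two laws of the user's reports up to time $t$. Their densities with respect to $\nu$ are at least $e^{-\varepsilon}$ and differ by $2\alpha\,\Pi_t\Psi_t/W_t$. Their KL divergence is at most their $\chi^2$-divergence, and so at most

$$
4e\alpha^2\|\Psi_t\|^2/\ln^2d .
$$

Sum over users, and average over the seed and over $t>d/2$. For some $t$, the server's two views have KL divergence $O(n\alpha^2\varepsilon^2/\ln^2d)$. Accuracy forces their total variation distance to be at least $1/3$. Pinsker's inequality finishes the proof. ∎

Thus the factors $H$ in Theorem 4.1 and $H^2$ in Theorem 6.2 are necessary. The first conclusion also holds for worst-case tasks. By Chebyshev's inequality, a $\frac14$-accurate protocol for the empirical mean vote with error $\alpha/2$ solves the statistical task once $n\ge48/\alpha^2$.

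### 7.2 Interaction and Computation

**Theorem 7.2.** *For every $d$, there is a statistical task with the following properties for all $\varepsilon\le1$.*

1. *For each $1\le r\le\log_2d$, it has a $\frac13$-accurate offline $r$-round $\varepsilon$-LDP protocol with $O(rd^{1/r}H/\varepsilon^2)$ users.*
2. *Every $\frac13$-accurate online $\varepsilon$-LDP protocol, with any amount of interaction, needs at least $dH/(2\varepsilon^2)$ users.*

For fixed $r$ and $\varepsilon$, the online cost is thus at least the $r$-th power of the offline cost, up to logarithmic factors. Two rounds already rule out a polylogarithmic overhead.

**Theorem 7.3.** *Assume that one-way permutations exist. Let $\ell$ be the security parameter, fix $c\ge1$, and let $d$ be the least power of two that is at least $\ell^c$. Some statistical task has a $\frac13$-accurate polynomial-time offline non-interactive $\varepsilon$-LDP protocol with $O(\ell H^4/\varepsilon^2)$ users, for each $\varepsilon\le1$. Every $\frac13$-accurate polynomial-time online $1$-LDP protocol for it needs $\Omega(d\ell)$ users.*

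In both tasks, users learn one secret per period, and the server must produce the current secret or a later one. Offline, one late secret answers all earlier periods. Online, later secrets are hard to find, so the server must learn each in turn. The proofs are in Appendix A.2.

## 8 Related Works

**Central Model.** Dwork et al. [13] and Chan et al. [7] introduced continual observation and dyadic aggregation. Jain et al. [19] separated continual release from a single release. Cohen et al. [10] isolated the cost of being online: under approximate privacy, counting on sparse streams has error logarithmic in the horizon online, but only about $\log^*$ of it offline. Bun, Steinke and Ullman [5] studied online queries to a fixed dataset. The recent black-box reductions in [8, 18] also concern the central model.

**Local Model.** Joseph et al. [21], Erlingsson et al. [15] and Ohrimenko et al. [23] designed protocols for particular tracking problems. Our framework takes the sampling of one dyadic order from [15], and the division into a framework and an online randomizer from [23]. We do not improve their error bounds for counting. To our knowledge, no offline-to-online reduction for general tasks was known in the local model.

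Edmonds, Nikolov and Ullman [14] related non-interactive LDP to factorization norms, and proved an offline lower bound of order $\log^2d$ for thresholds. Hilbert's matrix is a classical tool for such bounds. In Theorem 7.1 the offline task is easy, and the triangular structure comes entirely from timing.

**Randomizers.** FutureRand [23] builds on the composed randomized response of Bun, Nelson and Stemmer [4]. Offline randomizers for Euclidean balls appear in [12] and, through Kashin representations, in [9, 16]. For uniform signs, the existence of a bounded density with prescribed means is the dual form of Khintchine's inequality. StopRand constructs such a density online, for arbitrary marginals. The Gram–Schmidt step in Theorem 5.2 parallels the triangularization of Gaussian matrix mechanisms by Denisov et al. [11].

**Other Techniques.** Sampling the unseen future is known in online learning as random playout [6, 24]. The projection inequality in Lemma 4.2 is standard, and choosing points in shrinking convex sets is the subject of nested convex body chasing [1]. The moment computation in Lemma 6.4 is Garsia's [17]. Simulating a randomizer by expectations goes back to Kasiviswanathan et al. [22], as does the hardness of parity under LDP. The lazy restarts behind Theorem 6.3 resemble sketch switching [3]. Lemma A.3 uses the product structure of transcripts, as in [20].

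We leave open whether the logarithms in $n$ in Theorems 6.1 and 6.2 are necessary, and what the best general compiler is for $\varepsilon\gg1$.

## A Appendix

**Fact A.1 (Hilbert's Inequality).** The matrix $\big(1/(t-s+1/2)\big)_{t,s\in[d]}$ has operator norm at most $\pi$.

Indeed, the numbers $1/(m+1/2)$ are the Fourier coefficients of $i\pi e^{-i\theta/2}$ on $[0,2\pi)$, a function of modulus $\pi$.

**Fact A.2 (Succinct Histograms [2]).** Let $\varepsilon\le1$, and fix a constant failure probability. For items from a domain of size $D$, there is a non-interactive public-coin $\varepsilon$-LDP protocol that estimates all empirical frequencies within $O(\sqrt{\log D/(\varepsilon^2n)})$. It runs in time $\mathrm{poly}(n,\log D)$ and lists the items with nonzero estimates.

### A.1 Proofs for Section 6

*Proof of Theorem 6.1.* Fix a user. For each seed $R$, define $\nu$, $f_x$ and $\rho$ by (1). Apply Lemma 6.4 to the random query $\phi(x)=f_x(y)/\rho$, where $R$ is the random seed and $y\sim\nu$. The resulting rule $\kappa$ does not depend on $R$.

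Put $p_t=\mathbb E_{x'\sim\kappa(x_{\le t})}f_{x'}$, and define $\Delta_I$ as before. Then $\sum_j\|\Delta_{I_{h,j}}\|^2=\rho^2\,\mathbb E_yS_h(\phi,x)$. By Jensen's and Markov's inequalities,

$$
\Pr_{R,h}\Big[\sum_j\|\Delta_{I_{h,j}}\|^2>B\rho^2\Big]\le2e^{-B/10}=\beta/n .
$$

Run Algorithms 1 and 2 with one change. Once the running sum of squares would exceed $B\rho^2$, the user passes only zero functions to StopRand. Since $H\rho\sqrt B\le\varepsilon/9$, the inputs are always admissible, which gives privacy.

Consider an ideal experiment in which a user with order $h$ contributes a sample of $(1+H\Delta_I)\nu$ whenever $I\in\mathcal C(t)$ has order $h$, and a sample of $\nu$ otherwise. By the calculation in Lemma 4.5, this is the offline protocol on completed streams.

Given the seed and the orders, the real and ideal experiments have the same law unless some user truncates. That happens with probability at most $\beta$. Observation 3.2 completes the proof. ∎

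The other two proofs share three tools.

**Reports from Coins.** Let $Q$ have budget $\varepsilon\le1/4$, so that $\rho\le2.1\varepsilon$ and $\rho\le0.51$. Draw $y,y'$ independently from $\nu$, and form the query

$$
\phi(x)\doteq\big(f_x(y)-f_x(y')\big)/\rho. \tag{3}
$$

Given a distribution $P'$ on streams, select $y$ with probability $(1+\rho\,\mathbb E_{P'}\phi)/2$, and select $y'$ otherwise. Let $\bar f=\mathbb E_{x\sim P'}f_x$. By symmetry, a given value $v$ is selected with probability

$$
2\nu(v)\,\mathbb E_{y'}\frac{1+\bar f(v)-\bar f(y')}{2}=(1+\bar f(v))\nu(v).
$$

This is the law of a report by a user drawn from $P'$.

**Good Seeds.** Suppose that a seed $\omega$ determines a family $\Phi_\omega$ of at most $N$ queries. Let $\kappa$ be the rule that Lemma 6.4 gives for a uniformly random member of a random $\Phi_\omega$. For $\gamma,\delta\in(0,1)$, set

$$
B\doteq10\ln\frac{2NH}{\gamma\delta}. \tag{4}
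$$

Call $x$ *heavy* if $S_h(\phi,x)>B$ for some $h$ and some $\phi\in\Phi_\omega$. Each $x$ is heavy with probability at most $2NHe^{-B/10}=\gamma\delta$ over $\omega$.

Call $\omega$ *good* if the heavy streams have $P$-mass at most $\delta$. By Markov's inequality, $\omega$ is good with probability at least $1-\gamma$.

Let $P^t$ be the law of a sample from $\kappa(x_{\le t})$ with $x\sim P$. Write $\bar\phi_t\doteq\mathbb E_{P^t}\phi=\mathbb E_P\phi_t$.

**Trackers.** A *tracker* for $\phi\in\Phi_\omega$ consists of $G$ fresh users. Let $\lambda=\varepsilon/(9\sqrt B)$. Each user reports a uniform order $h$ and runs StopRand on uniform signs with $g_j(y)=\lambda\phi_{I_{h,j}}(x)\,y$. It switches to zero functions once the running sum of the $\phi_{I_{h,j}}(x)^2$ would exceed $B$. The inputs are admissible, so the user's reports are $\varepsilon$-differentially private.

At time $t$, a user contributes $HY_j/\lambda$ if some $I_{h,j}$ lies in $\mathcal C(t)$, and $0$ otherwise. The contribution has magnitude at most $9H\sqrt B/\varepsilon$. Its mean is $\phi_t(x)$ if $x$ is not heavy, and is always within $2H$ of $\phi_t(x)$.

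Let $\hat\phi_t$ be the average contribution. For a good seed, these bounds and Hoeffding's inequality give

$$
|\mathbb E\hat\phi_t-\bar\phi_t|\le2H\delta,\qquad
\Pr\big[|\hat\phi_t-\mathbb E\hat\phi_t|>z\big]\le2\exp\Big(-\frac{G\varepsilon^2z^2}{162H^2B}\Big). \tag{5}
$$

*Proof of Theorem 6.2.* Let $\omega$ consist of $R$ and a pair $(y,y')$ for each offline user. It determines $N=n$ queries by (3). Take $\gamma=\beta/8$ and $\delta=\gamma/(nH)$, and run one tracker for each query.

At time $t$, the server selects each simulated report with an independent coin. The coin's bias is $\hat\theta\doteq(1+\rho\hat\phi_t)/2$, clipped to $[0,1]$. The ideal bias is $\theta\doteq(1+\rho\bar\phi_t)/2$.

Fix a good seed. By (5), $|\mathbb E\hat\theta-\theta|\le\gamma/n$. In particular, $\mathbb E\hat\theta\in[1/10,9/10]$. Again by (5), clipping changes the mean by at most

$$
\int_{1/10}^\infty2\exp\Big(-\frac{Gz^2}{180H^2B}\Big)\,dz .
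$$

This is at most $\gamma/n$ for a suitable $G=O(H^2B\ln(n/\gamma))$.

Given the seed, the $n$ coins are independent, and each has probability within $2\gamma/n$ of its ideal value. Allowing for bad seeds, the simulation is within total variation distance $3\gamma\le\beta$ of the offline protocol on $P^t$. Observation 3.2 gives accuracy, and (4) gives the bound on $nG$. ∎

*Proof of Theorem 6.3.* Let $\omega$ consist of $R$ and two uniform real numbers per offline user. These generate $y,y'$ from whichever $\nu$ applies to that user. Let $U_1,\dots,U_n$ be further independent uniform numbers in $[0,1]$.

The offline protocol on $P'$ is simulated exactly by selecting $y$ for user $u$ when

$$
U_u\le(1+\rho\,\mathbb E_{P'}\phi^u)/2. \tag{6}
$$

The query $\phi^u$ is determined by $\omega$ and the selections in earlier rounds. So at most $N=n2^n$ queries can arise for a given $\omega$. Set

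$$
\gamma=\frac\beta8,\qquad\tau=\frac\gamma n,\qquad\delta=\frac\tau{4d},\qquad
J=\Big\lceil\frac{2H^2(B+1)}{\tau^2}\Big\rceil,\qquad T=n(1+nJ)^{r-1},
$$

with $B$ as in (4). By (5), we can choose $G=O(H^2B\ln(dT/\gamma)/(\varepsilon\tau)^2)$ with the following property. For a good seed, a tracker is within $\tau$ of $\bar\phi_t$ at all times, except with probability $\gamma/T$.

*The protocol.* The server keeps a tracker and a stored value for each offline user. It uses the stored values in place of the expectations in (6). In each period it processes the rounds in order.

- Suppose $t=1$, or an earlier round has just been restarted or had a value replaced. Then it *restarts* this round: it computes the round's queries, starts new trackers, and stores their current estimates. The new users first send the reports for all past periods.
- Otherwise, it replaces a stored value by the tracker's current estimate whenever the two differ by more than $3\tau$.

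It then outputs the offline server's $t$-th answer. It aborts if more than $T$ trackers are needed. Each user joins at most one tracker, so the protocol is $\varepsilon$-LDP. It uses $TG=(nH/\beta)^{O(r)}/\varepsilon^2$ users.

*No abort.* Suppose the seed is good and all trackers that are started are accurate within $\tau$. Since their users are fresh, this fails with probability at most $2\gamma$.

We always have $S_h\le4d$. Jensen's inequality therefore gives

$$
\sum_{I\text{ dyadic}}(\mathbb E_P\phi_I)^2\le H(B+4d\delta)\le H(B+1).
$$

If a value stored at time $s$ is replaced at time $t$, then $|\bar\phi_t-\bar\phi_s|>\tau$. By Cauchy–Schwarz, the dyadic intervals partitioning $(s,t]$ contribute at least $\tau^2/(2H)$ to the sum above. For one tracker these ranges $(s,t]$ are disjoint, so it causes at most $J$ replacements.

By induction, round $i$ is started at most $(1+nJ)^{i-1}$ times. Thus $T$ trackers suffice.

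*Accuracy.* Fix $t$, and compare with the ideal run (6) on $P^t$, using the same $\omega$ and $U_u$. Every stored value is within $4\tau$ of its query's value $\bar\phi_t$. By induction over rounds, the two runs agree unless some $U_u$ lies within $2\rho\tau$ of its ideal threshold.

That threshold is independent of $U_u$, so this event has probability at most $4\rho\tau n\le3\gamma$. The runs therefore differ with probability at most $5\gamma\le\beta$. Observation 3.2 completes the proof. ∎

### A.2 Proofs for Section 7

Consider any online $\varepsilon$-LDP protocol with $\varepsilon\le1$. Fix a seed and a time $t$. The probability of a possible transcript $v$ up to time $t$ factors as $\prod_uq_u(v\mid x_u)$. Here $q_u$ is the product of the conditional probabilities of user $u$'s messages, and it depends only on $x_{u,\le t}$.

Privacy gives $q_u(v\mid x)\le e^\varepsilon q_u(v\mid x')$. For distributions $P,P'$ on streams, define

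$$
\theta_u(v)\doteq\frac{\mathbb E_{x\sim P'}\,q_u(v\mid x)}{\mathbb E_{x\sim P}\,q_u(v\mid x)}-1\ \in[e^{-\varepsilon}-1,\ e^\varepsilon-1].
$$

Let $V_P$ be the law of the server's view, consisting of the seed and this transcript, on input $P$.

**Lemma A.3.** $\mathrm{KL}(V_P\,\|\,V_{P'})\le\sum_u\mathbb E_{V_P}\theta_u^2\le4n\varepsilon^2$.

*Proof.* The likelihood ratio of $V_{P'}$ to $V_P$ is $\prod_u(1+\theta_u)$. Also, $(1+\theta_u)V_P$ is the law of the view when only user $u$ draws from $P'$. Hence $\mathbb E_{V_P}\theta_u=0$. Now use $-\ln(1+\theta)\le-\theta+\theta^2$ for $\theta\ge e^{-1}-1$, together with $|\theta_u|\le2\varepsilon$. ∎

**Corollary A.4.** *Let $\ell\ge4$, and let the input distribution be determined by independent uniform secrets $s_1,\dots,s_d\in\{0,1\}^\ell$. If the server recovers each $s_t$ with probability at least $1/2$, then $n\varepsilon^2\ge d\ell/16$.*

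*Proof.* By Fano's inequality, the final view has at least $\ell/2-1\ge\ell/4$ bits of information about each secret. By independence, it has at least $d\ell/4$ bits about all of them.

This information is at most the largest KL divergence between two views. The first inequality of Lemma A.3 and $|\theta_u|\le(e-1)\varepsilon$ bound that divergence by $(e-1)^2n\varepsilon^2$ nats. In fact, since $\theta_u$ has mean zero and lies in $[e^{-\varepsilon}-1,e^\varepsilon-1]$, its variance is at most $(1-e^{-\varepsilon})(e^\varepsilon-1)\le2\varepsilon^2$. So the information is at most $2n\varepsilon^2$ nats, which is less than $4n\varepsilon^2$ bits. ∎

*Proof of Theorem 7.2.* Let $\ell=8H$. At time $1$, a stream delivers pairs $(z_j,b_j)\in\mathbb F_2^\ell\times\mathbb F_2$ for all $j\in[d]$. At each time $t$, it also delivers a hint $w_t\in\mathbb F_2^\ell$. All such streams are admissible.

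Call $(j,s)$ a *certificate* if $\Pr_P[z_j\cdot s=b_j]\ge3/4$. Call time $j$ *clean* if, almost surely, $w_j$ equals a fixed vector and $z_j\cdot w_j=b_j$. If times $1,\dots,t$ are all clean, the server must output at time $t$ a certificate $(j,s)$ with $j\ge t$. Otherwise any answer is correct.

*Offline protocol.* To *probe* $j$, use fresh users. Each holds the item $w_j$ if $z_j\cdot w_j=b_j$, and $\bot$ otherwise. Each applies randomized response with budget $\varepsilon/2$ to every bit of its item's indicator vector. The probe *accepts* with value $s\in\mathbb F_2^\ell$ if the estimated probability of $s$ is at least $7/8$.

We make $O(dH)$ probes in total. By Hoeffding's inequality, $O(H/\varepsilon^2)$ users per probe make all estimates accurate within $1/8$, with probability at least $2/3$. In that case, every clean time that is probed is accepted, and every accepted pair $(j,s)$ is a certificate.

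Treat $0$ as accepted and $d+1$ as rejected. Maintain an interval whose left end is accepted and whose right end is rejected. In each round, probe points that split it into at most $\lceil(d+1)^{1/r}\rceil$ nearly equal parts, and keep a part of the same kind.

After $r$ rounds, we have an accepted $j$ and a rejected $j+1$. Output the certificate found at $j$ in every period, or anything if $j=0$. If times $1,\dots,t$ are clean, then $j+1>t$, so the answer is correct. This uses $O(rd^{1/r}H/\varepsilon^2)$ users.

*Online lower bound.* We may assume $n\varepsilon^2\le d\ell$. Draw independent uniform secrets $s_1,\dots,s_d$. Let $P$ have independent uniform $z_j$, with $b_j=z_j\cdot s_j$ and $w_j=s_j$. All times are clean, and the only certificates are the pairs $(j,s_j)$.

Fix $t<j$ and all secrets except $s_j$. Let $P^0$ be obtained by making $b_j$ an independent uniform bit and setting $w_j=0$. It does not depend on $s_j$. On length-$t$ prefixes, $P$ has density $1+\chi_{s_j}$ with respect to $P^0$, where

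$$
\chi_s\doteq(-1)^{z_j\cdot s+b_j}.
$$

Under $P^0$, the functions $\chi_s$ are orthonormal and have mean zero. For the pair $(P^0,P)$, the quantity $\theta_u(v)$ is the coefficient of $\chi_{s_j}$ in the function

$$
x\mapsto\frac{q_u(v\mid x)}{\mathbb E_{P^0}\,q_u(v\mid\cdot)}-1 .
$$

This function is bounded by $2\varepsilon$. By Bessel's inequality, $\mathbb E_{s_j}\theta_u(v)^2\le4\varepsilon^22^{-\ell}$.

By Lemma A.3 and Pinsker's inequality, the two views up to time $t$ have average total variation distance at most $\sqrt{2n\varepsilon^22^{-\ell}}$. Under $P^0$, the server guesses $s_j$ with probability at most $2^{-\ell}$.

Sum over $j>t$, using $2^\ell=(2d)^8$ and $\ell\le8d$. The probability of outputting a certificate with $j>t$ at time $t$ is at most

$$
d\,2^{-\ell}+\sqrt{2d^3\ell\,2^{-\ell}}\le1/6 .
$$

So the server outputs $(t,s_t)$ with probability at least $1/2$. Corollary A.4 gives $n\varepsilon^2\ge d\ell/16=dH/2$. ∎

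*Proof of Theorem 7.3.* Let $F$ be a one-way permutation of $\{0,1\}^\ell$. A stream delivers $c_1,\dots,c_d\in\{0,1\}^\ell$ at time $1$, and $w_t\in\{0,1\}^\ell$ at each time $t$.

The promise at time $t$ is that, almost surely, $(c_1,\dots,c_d)$ equals a fixed tuple and $F(w_i)=c_i$ for all $i\le t$. Under the promise, the server must output $(j,F^{-1}(c_j))$ for some $j\ge t$.

*Offline protocol.* Each user finds the largest $m$ such that $F(w_i)=c_i$ for all $i\le m$. It draws a uniform order $h$ and sets $j=2^h\lfloor m/2^h\rfloor$. Its item is $(j,w_j)$, or $\bot$ if $j=0$.

Suppose the promise holds at time $t$. Then $m\ge t$, and every item other than $\bot$ has the form $(j,F^{-1}(c_j))$. Take the largest $h$ for which $[t,m]$ contains a multiple of $2^h$. That multiple is unique, so it equals both $2^h\lfloor m/2^h\rfloor$ and $2^h\lceil t/2^h\rceil$.

Hence, with probability at least $1/H$, a user holds one of at most $H$ fixed correct answers. Some correct answer therefore has probability at least $1/H^2$.

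With $O(\ell H^4/\varepsilon^2)$ users, the following two events hold together with probability at least $2/3$. This answer has empirical frequency at least $1/(2H^2)$, and the protocol of Fact A.2 has error below $1/(4H^2)$. Among the items other than $\bot$ whose estimate exceeds $1/(4H^2)$, the server outputs one with the largest $j$. Some user holds this item, and $j\ge t$, so it is correct.

*Online lower bound.* We may assume $n\le d\ell$. Draw uniform secrets, and give every user the stream with $c_j=F(s_j)$ and $w_j=s_j$.

Suppose the protocol outputs, at some time $t$, a correct answer with $j>t$ with non-negligible probability. Choose $t<j$ at random, put a challenge in place of $c_j$, and simulate the protocol through time $t$. This needs no knowledge of $s_j$, and it inverts $F$ with non-negligible probability, a contradiction.

Thus, for large $\ell$, the server outputs each $s_t$ with probability at least $1/2$. Corollary A.4 gives $n\ge d\ell/16$. ∎
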